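# Deciding and Computing Strong Datalog Rewritings of $\mathcal{SHI}$ Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong rewriting of an ontology is a datalog program that follows from the ontology and entails the same facts over every data set. Cuenca Grau, Motik, Stoilos, and Horrocks gave a rewriting procedure for $\mathcal{SHI}$ that may run forever even when a strong rewriting exists, and they asked whether existence is decidable. We prove that it is 2ExpTime-complete. We also give a procedure that terminates on every $\mathcal{SHI}$ ontology and returns a strong rewriting whenever there is one. Rules with triply exponentially many variables always suffice and are sometimes necessary. Both lower bounds hold for (non-normalised) $\mathcal{ALC}$ ontologies.

## 1 Introduction

Rewriting an ontology into datalog allows a rule engine to answer queries in time polynomial in the size of the data. For ontologies with disjunction a rewriting need not exist, so one would like to recognise the ontologies that have one and to compute it.

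Cuenca Grau et al. [2013] studied this problem for ground queries, where one program must preserve all entailed facts. Their main positive result is a resolution procedure for $\mathcal{SHI}$ that is correct whenever it terminates, and that always terminates on $\text{DL-Lite}_{\mathit{bool}}^{\mathcal H,+}$. Sound inference can only produce rewritings that follow from the ontology, which they called *strong*. They showed that a datalog rewriting can exist when no strong one does, and that their procedure can diverge even when a strong one exists. They left open whether strong rewritability of $\mathcal{SHI}$-TBoxes is decidable, and whether termination can be guaranteed.

Subsequent work found further sufficient conditions for rewritability [Kaminski and Cuenca Grau, 2013; Kaminski et al., 2016], as well as decision procedures for rewritings with auxiliary predicates. Bienvenu et al. [2014] proved that datalog rewritability of atomic concept queries is NExpTime-complete, using a connection with constraint satisfaction. Feier et al. [2019] and Mottet et al. [2024] extended this approach to monadic disjunctive datalog. These results do not decide strong rewritability, because a strong rewriting cannot store intermediate results in predicates of its own. Haga et al. [2020] studied the related question of finite approximations in $\mathcal{EL}$. To the best of our knowledge, the two questions above have remained open, and we answer both.

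In Section 3, we restate strong rewritability as a locality property of data sets.

In Section 4, we decide this property in doubly exponential time for all $\mathcal{SHI}$-TBoxes, and we give a triply exponential bound on the number of variables needed in a rule. This yields a terminating procedure that succeeds on exactly the strongly rewritable TBoxes. It covers concept facts, role facts (including those with transitive roles), and inconsistency.

In Section 5, we prove matching lower bounds on the complexity and on the number of variables, using $\mathcal{ALC}$-TBoxes.

Proofs omitted from the main text are in Appendices A–E.

## 2 Preliminaries

#### Ontologies

A $\mathcal{SHI}$-TBox $\mathcal T$ is a finite set of general concept inclusions (GCIs), role inclusions, and transitivity axioms, with the usual semantics. Like Cuenca Grau et al. [2013], we allow concepts $\exists R.\mathsf{Self}$ for every role $R$. An $\mathcal{ALC}$-TBox has only GCIs and uses neither inverse roles nor $\mathsf{Self}$. We do not normalise TBoxes, since doing so changes their signature.

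Let $\Sigma$ be the set of atomic concepts and atomic roles of $\mathcal T$. A *role* is an atomic role of $\Sigma$ or its inverse, and $R^-(a,c)$ denotes the fact $R(c,a)$. The relation $\sqsubseteq^*$ is the reflexive–transitive closure of the role inclusions and their inverses. A role is *transitive* if it or its inverse is declared so. An *$S$-path* is a nonempty sequence of facts $R_1(a_0,a_1),\dots,R_j(a_{j-1},a_j)$ with all $R_i\sqsubseteq^*S$. It is an *$S$-cycle* if $a_0=a_j$.

#### Datalog Rewritings

A *datalog rule* is a function-free Horn clause. Its body may be empty and its head may be $\bot$. A *program* is a finite set of rules, and an *ABox* is a finite set of facts.

A program $\mathcal P$ is a *rewriting* of $\mathcal T$ if $\mathcal T\cup\mathcal A$ and $\mathcal P\cup\mathcal A$ entail the same facts for every ABox $\mathcal A$. Equivalently, they give the same answers to all ground queries. No restriction is placed on the predicates of ABoxes or facts. The rewriting is *strong* if $\mathcal T\models\mathcal P$.

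As $\mathcal T$ mentions no individuals, constants in a strong rewriting can be replaced with variables, so we take rules to be constant-free. We also assume that $\mathcal T$ is satisfiable, as otherwise the empty clause is a strong rewriting.

#### Structures

A *structure* $\mathcal A$ is an ABox over $\Sigma$ together with a finite domain containing its individuals. Substructures are always induced, and $\mathcal A[F]$ is the one induced by the elements in $F$.

The closure of $\mathcal A$ under the role inclusions and transitivity axioms is $\mathsf{sat}(\mathcal A)$, and $\mathcal A$ is *saturated* if $\mathcal A=\mathsf{sat}(\mathcal A)$. Thus $R(a,c)\in\mathsf{sat}(\mathcal A)$ iff $R'(a,c)\in\mathcal A$ for some $R'\sqsubseteq^*R$, or $\mathcal A$ has an $S$-path from $a$ to $c$ for some transitive $S\sqsubseteq^*R$.

A *test* $U$ is an atomic concept $A\in\Sigma$, a concept $\exists R.\mathsf{Self}$, or $\bot$. Correspondingly, $U(a)$ denotes $A(a)$, $R(a,a)$, or $\bot$. The *label* $\ell_{\mathcal A}(a)$ is the set of tests $U$ with $U(a)\in\mathcal A$. It never contains $\bot$.

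#### Constraint Satisfaction

We write $\mathcal J\to\mathcal B$ if there is a homomorphism from $\mathcal J$ to $\mathcal B$. A finite relational structure $\mathcal B$ has *treewidth-$k$ duality* if, for each finite $\mathcal J\not\to\mathcal B$, some finite $\mathcal K$ of treewidth at most $k$ satisfies $\mathcal K\to\mathcal J$ and $\mathcal K\not\to\mathcal B$. It has *bounded width* if this holds for some $k$. This agrees with the definitions through datalog and local consistency [Feder and Vardi, 1998].

**Theorem 1** ([Barto and Kozik, 2014; Barto, 2016; Chen and Larose, 2017]). *A finite structure of bounded width whose relations are at most binary has treewidth-2 duality. Deciding whether a given finite structure has bounded width is in NP.*

## 3 Strong Rewritability as a Local Property

**Definition 2.** A structure $\mathcal A$ is *closed* if $\mathcal T\cup\mathcal A$ is satisfiable and $\mathcal A$ contains every $\Sigma$-fact over its domain that $\mathcal T\cup\mathcal A$ entails. A *$k$-counterexample* is a structure that is not closed, although all its substructures with at most $k$ elements are. The TBox $\mathcal T$ is *$k$-local* if it has no $k$-counterexample.

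Let $\mathcal P_k$ be the finite set of all rules over $\Sigma$ in the variables $x_1,\dots,x_k$ that $\mathcal T$ entails. The next lemma adapts the classical description of universal classes by forbidden substructures.

**Lemma 3.** *Let $k\geq1$. If $\mathcal T$ has a strong rewriting with at most $k$ variables per rule, then $\mathcal T$ is $k$-local. If $\mathcal T$ is $k$-local, then $\mathcal P_k$ is a strong rewriting of $\mathcal T$.*

**Example 4.** Consider the following TBox from Haga et al. [2020], where $i\in\{1,2\}$:
$$A\sqsubseteq B_1\sqcup B_2\qquad \exists E.B_i\sqsubseteq B_i\qquad B_i\sqcap A'\sqsubseteq M.$$
The structure $\{A'(c_0),E(c_0,c_1),\dots,E(c_{k-1},c_k),A(c_k)\}$ entails $M(c_0)$, but all its proper substructures are closed. It is therefore a $k$-counterexample, and the TBox has no strong rewriting.

## 4 Computing Strong Rewritings

Our main result is the following.

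**Theorem 5.** *Whether a $\mathcal{SHI}$-TBox $\mathcal T$ of size $n$ has a strong rewriting can be decided in time $2^{2^{\mathrm{poly}(n)}}$. If it has one, then one can compute a strong rewriting with at most $2^{2^{2^{\mathrm{poly}(n)}}}$ variables per rule.*

The procedure has three steps, whose ingredients are defined below.

- **S1** Reject if $\mathcal T$ violates the *width condition*. When this condition holds, only tree-like counterexamples matter.
- **S2** Reject if $\mathcal T$ has a *narrow pump*. A pump describes counterexamples obtained by repeating one piece, as in Example 4.
- **S3** Otherwise return $\mathcal P_{k_0}$, where $k_0$ is given by equation (1) in Section 4.4.

### 4.1 From Models to Colourings

We write concepts using only $\top,\neg,\sqcap,\exists$, and we identify $\exists R.\mathsf{Self}$ with $\exists R^-.\mathsf{Self}$. Let $\mathsf{sub}$ be the set of subconcepts of $\mathcal T$. Let $\mathsf{cl}$ extend $\mathsf{sub}$ with $\exists R.X$ for all roles $R$ and all $X\in\mathsf{sub}\cup\{\mathsf{Self}\}$.

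For $t,t'\subseteq\mathsf{cl}$, write $t\Rightarrow_Rt'$ if the following hold for all $C\in\mathsf{sub}$ and all transitive $S$ with $R\sqsubseteq^*S$:

- (a) $C\in t'$ implies $\exists R.C\in t$;
- (b) $\exists S.C\in t'$ implies $\exists S.C\in t$;
- (c) $R\sqsubseteq^*S^-$ implies $\exists S.\mathsf{Self}\in t$.

Write $t\to_Rt'$ if $t\Rightarrow_Rt'$ and $t'\Rightarrow_{R^-}t$.

A *type* is a set $t\subseteq\mathsf{cl}$ such that:

- $t$ respects $\top$, the Boolean connectives, and the GCIs on $\mathsf{sub}$;
- $\exists R.X\in t$ and $R\sqsubseteq^*S$ imply $\exists S.X\in t$;
- $\exists R.\mathsf{Self}\in t$ implies $t\to_Rt$.

Let $\mathsf{Tp}$ be the largest set of types such that, whenever $\exists R.C\in t\in\mathsf{Tp}$ with $C\in\mathsf{sub}$, some $t'\in\mathsf{Tp}$ satisfies $C\in t'$ and $t\to_Rt'$. Repeatedly deleting types that violate this requirement computes $\mathsf{Tp}$ in exponential time.

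**Definition 6.** A *colouring* of $\mathcal A$ is a map $h$ from its domain to $\mathsf{Tp}$ such that $h(a)\to_Rh(c)$ for each $R(a,c)\in\mathcal A$, and $\ell_{\mathsf{sat}(\mathcal A)}(a)\subseteq h(a)$ for each $a$. A *witness* for $\mathcal A$ is a nonempty set $H$ of colourings such that, for every element $a$ and test $U\notin\ell_{\mathcal A}(a)$, some $h\in H$ has $U\notin h(a)$.

**Lemma 7.** *Let $\mathcal A$ be a structure.*

1. *$\mathcal A$ and $\mathsf{sat}(\mathcal A)$ have the same colourings.*
2. *For an element $a$ and a test $U$, $\mathcal T\cup\mathcal A\models U(a)$ iff $U\in h(a)$ for every colouring $h$.*
3. *For elements $a\neq c$, $\mathcal T\cup\mathcal A\models R(a,c)$ iff $R(a,c)\in\mathsf{sat}(\mathcal A)$ or $\mathcal A$ has no colouring.*
4. *$\mathcal A$ is closed iff it is saturated and has a witness.*

### 4.2 From Arbitrary Structures to Tree-Like Ones

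Following Bienvenu et al. [2014], we view colourings as homomorphisms, with one target structure for each type of a distinguished element. Since cycles of a transitive role create facts $R(a,a)$, our targets also record the roles that link each element to the distinguished one.

Let $\Sigma'$ consist of the atomic roles, a unary predicate for each test other than $\bot$, and a unary predicate $\mathit{Adj}_R$ for each role $R$.

**Definition 8.** For $b\in\mathsf{Tp}$, the elements of the $\Sigma'$-structure $\mathcal B_b$ are the pairs $(t,\mu)$, where $t\in\mathsf{Tp}$ and $\mu$ is a set of roles such that:

- $\mu$ is upward closed under $\sqsubseteq^*$, and $b\to_Rt$ for all $R\in\mu$;
- if $S$ is transitive and $S,S^-\in\mu$, then $\exists S.\mathsf{Self}\in b\cap t$.

A test $U$ holds at $(t,\mu)$ iff $U\in t$, and $\mathit{Adj}_R$ holds iff $R\in\mu$. There is an $R$-edge from $(t,\mu)$ to $(t',\mu')$ iff $t\to_Rt'$ and, for each transitive $S$ with $R\sqsubseteq^*S$,
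$$S\in\mu\text{ implies }S\in\mu',\qquad S^-\in\mu'\text{ implies }S^-\in\mu.$$

For a set $L$ of tests and a test $U$, let $\mathbf F_{L,U}=\{\mathcal B_b\mid L\subseteq b,\ U\notin b\}$. A member $\mathcal B$ is *maximal* if $\mathcal B\to\mathcal B'$ implies $\mathcal B'\to\mathcal B$ for every member $\mathcal B'$. The *width condition* states that all maximal members of all families $\mathbf F_{L,U}$ have bounded width.

**Lemma 9.** *Every strongly rewritable $\mathcal{SHI}$-TBox satisfies the width condition.*

Saturation can turn a tree into a clique, so we need a variant of tree decompositions that survives it.

**Definition 10.** A *skeleton* of a saturated structure $\mathcal A$ is a finite tree of degree at most three whose nodes $x$ carry bags $\beta(x)$ of one to four elements. The bags cover the domain. Moreover, whenever $y$ lies on the path from $x$ to $z$:

- (K1) $\beta(x)\cap\beta(z)\subseteq\beta(y)$;
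- (K2) if $R(a,c)\in\mathcal A$, $a\in\beta(x)\setminus\beta(y)$, and $c\in\beta(z)\setminus\beta(y)$, then $S(a,d),S(d,c)\in\mathcal A$ for some $d\in\beta(y)$ and some transitive $S\sqsubseteq^*R$.

**Lemma 11.** *Assume the width condition, and let $k\geq3$. If a $k$-counterexample exists, then there is a saturated one with a skeleton.*

### 4.3 Pumps

Suppose that saturated structures $\mathcal A_1$ and $\mathcal A_2$ induce the same substructure on their common elements. Their *gluing* is $\mathcal A_1\oplus\mathcal A_2=\mathsf{sat}(\mathcal A_1\cup\mathcal A_2)$.

A *port* is a saturated structure with domain $\{1,\dots,j\}$, where $0\leq j\leq4$. A *segment* $e:p\to p'$ is a saturated structure with embeddings of a left port $p$ and a right port $p'$ onto substructures, which may overlap. The product $ef$ of $e:p\to p'$ and $f:p'\to p''$ glues copies of $e$ and $f$ that meet exactly in $p'$. This product is associative up to isomorphism.

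The *interior* of $e$ consists of the elements outside both ports. Deleting it gives the segment $\partial e$. We set
$$[\![e]\!]=\{(H|_p,\,H|_{p'})\mid H\text{ is a witness for }e\},$$
where $H|_p$ is the set of restrictions of members of $H$ to $p$. Let $*$ be the set containing only the empty map. By Lemma 7, a segment $e:\emptyset\to\emptyset$ is closed iff $(*,*)\in[\![e]\!]$.

**Lemma 12.**

1. *$\mathcal A_1$ and $\mathcal A_2$ are substructures of $\mathcal A_1\oplus\mathcal A_2$. If $F$ contains their common elements, then $(\mathcal A_1\oplus\mathcal A_2)[F]=\mathcal A_1[F]\oplus\mathcal A_2[F]$.*
2. *A map colours $\mathcal A_1\oplus\mathcal A_2$ iff its restrictions colour $\mathcal A_1$ and $\mathcal A_2$.*
3. *$[\![ef]\!]$ is the relational composition of $[\![e]\!]$ and $[\![f]\!]$, and $[\![e]\!]\subseteq[\![\partial e]\!]$.*

By item 1, deleting the interior of a factor $e$ from a product amounts to replacing $e$ with $\partial e$.

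**Definition 13.** Let $u:\emptyset\to p$, $e:p\to p$, and $v:p\to\emptyset$ be segments. Let $Z$ be the set of restrictions to $p$ of the colourings of $v$. The triple $(u,e,v)$ is a *pump* if:

- (P1) there are $X,Y$ with $(*,X)\in[\![u]\!]$, $(X,X),(Y,Y)\in[\![e]\!]$, $(X,Y)\in[\![\partial e]\!]$, and $(Y,*)\in[\![v]\!]$;
- (P2) each colouring of $e$ whose restriction to the right port is in $Z$ has its restriction to the left port in $Z$;
- (P3) there are an element $a$ of $u$ and a test $U\notin\ell_u(a)$ such that $U\in h(a)$ for each colouring $h$ of $u$ with $h|_p\in Z$.

Conditions (P2) and (P3) make every $ue^jv$ entail a missing fact. Condition (P1) makes it closed once the interior of any one copy of $e$ is deleted.

**Lemma 14.** *If a pump exists, then $\mathcal T$ has no strong rewriting.*

### 4.4 Termination

It suffices to look for pumps that can be assembled while keeping track of twelve elements at a time.

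**Definition 15.** A *framed structure* $(\mathcal A,F)$ is a nonempty saturated structure with a set $F$ of at most 12 of its elements. The *narrow* framed structures form the least class that contains all those whose frame is the whole domain and is closed under two operations:

- replacing the frame with a subset;
- forming $(\mathcal A_1\oplus\mathcal A_2,F_1\cup F_2)$, provided that the common elements lie in $F_1\cap F_2$ and $|F_1\cup F_2|\leq12$.

A pump is *narrow* if each of its segments, framed by its ports, is narrow.

Let $q=2^{O(n)}$ bound both the number of ports and the number of isomorphism types of segments with empty interior. Define
$$s=2^{|\mathsf{Tp}|^4},\qquad r=s^5,\qquad k_0=4\cdot3^{\,2q(r^{9q}+2)}.\tag{1}$$
Then $k_0$ is at most triply exponential in $n$.

**Lemma 16.** *If a saturated $k_0$-counterexample has a skeleton, then a narrow pump exists.*

The proof compares two distant deletions from a minimal counterexample. This idea comes from the study of first-order definable constraint satisfaction problems by Larose et al. [2007]. Here the two sides of a deletion can remain connected, and we control these connections using the factorisation forest theorem of Simon [1990].

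**Lemma 17.** *Existence of a narrow pump is decidable in doubly exponential time.*

*Proof of Theorem 5.* If S1 or S2 rejects, then no strong rewriting exists, by Lemmas 9 and 14. Otherwise $\mathcal T$ is $k_0$-local by Lemmas 11 and 16, so $\mathcal P_{k_0}$ is a strong rewriting by Lemma 3. This program is computable: a rule follows from $\mathcal T$ iff its body, read as a structure, entails its head together with $\mathcal T$, and Lemma 7 decides this.

Step S1 makes exponentially many homomorphism tests and bounded width tests on structures of exponential size. Each is an NP question, so S1 takes doubly exponential time. Lemma 17 gives the same bound for S2. ∎

## 5 The Cost of Strong Rewritability

Both bounds in Theorem 5 are optimal up to the choice of polynomial.

**Theorem 18.** *Strong rewritability of $\mathcal{ALC}$-TBoxes is 2ExpTime-hard. Moreover, for each $n\geq1$ there is a strongly rewritable $\mathcal{ALC}$-TBox of size polynomial in $n$ all of whose strong rewritings contain a rule with at least $2^{2^{2^n}}$ variables.*

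We use an abstract form of the usual encoding of alternating computations.

**Definition 19.** A *tiling system* $\mathcal S$ consists of:

- a number $m\geq2$ written in unary, for which we put $N=2^m$;
- a finite set $\Theta$ of tiles, with a start tile $\theta_0$ and a subset of *end tiles*;
- sets $\mathsf{dir}(\theta)\subseteq\{0,1\}$, equal to $\{0\}$ unless $\theta$ is an end tile;
- relations $\mathsf{Suc}_0,\mathsf{Suc}_1,\mathsf{Err}\subseteq\Theta^2$, where $(\theta,\theta')\in\mathsf{Suc}_d$ implies $d\in\mathsf{dir}(\theta)$ and $\theta'\neq\theta_0$.

A *run* is a finite tree labelled with tiles, with $\theta_0$ at the root. A node with tile $\theta$ has one $d$-child for each $d\in\mathsf{dir}(\theta)$ and no other children. The tiles of a node and its $d$-child are related by $\mathsf{Suc}_d$. A node carries an end tile iff its depth is $N-1$ modulo $N$.

A run is *correct* if $\mathsf{Err}$ never relates the tile of a node to that of a descendant $N$ levels below it.

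**Lemma 20.** *Deciding whether a tiling system has finitely many correct runs is 2ExpTime-hard. For each $n\geq1$, some system of size $O(n)$ has exactly one correct run, and this run has at least $2^{2^{2^n}}$ nodes.*

**Lemma 21.** *From $\mathcal S$ one can construct in polynomial time an $\mathcal{ALC}$-TBox $\mathcal T_{\mathcal S}$ with the following properties.*

1. *If $\mathcal T_{\mathcal S}$ is $k$-local, then each correct run has at most $k$ nodes.*
2. *If there are finitely many correct runs, then $\mathcal T_{\mathcal S}$ is $k$-local for some $k$.*

Theorem 18 follows from Lemmas 3, 20, and 21.

The difficulty in Lemma 21 is that a type cannot remember $N$ tiles. A model therefore checks $\mathsf{Err}$ at only one depth modulo $N$, which it chooses freely. An error forces a concept $D$ at its own depth modulo $N$, and a complete run passes $D$ on to all other depths. Rules of bounded size then suffice for incorrect runs. On a correct run $D$ is also entailed, but no proper part of the run entails any new fact.

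## 6 Outlook

Our procedure settles decidability and termination, but it enumerates candidate rules and is not meant for implementation. A goal-oriented calculus with the same guarantee remains to be found. Our results concern rewritings for all ground queries at once, and they do not decide strong rewritability for a single given query. Finally, the lower bounds use negation and nested quantifiers, so the exact complexity for $\mathcal{ELU}$-TBoxes and for normalised TBoxes remains open.

## A Proofs for Sections 3 and 4.1

**Proof of Lemma 3.** Let $\mathcal P$ be a strong rewriting with at most $k$ variables per rule. Let $\mathcal A$ be a structure whose substructures with at most $k$ elements are closed. We may assume that it is nonempty.

Read $\mathcal A$ as an interpretation in which all predicates outside $\Sigma$ are empty. Consider an instance of a rule of $\mathcal P$ whose body holds in $\mathcal A$, and let $F$ be the set of its elements. Then $\mathcal T\cup\mathcal A[F]$ entails the head. Since $\mathcal A[F]$ is closed, the head is a $\Sigma$-fact and belongs to $\mathcal A$.

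So $\mathcal A$ is a model of $\mathcal P$, and $\mathcal P\cup\mathcal A$ entails no new fact over the domain. The same then holds for $\mathcal T\cup\mathcal A$. Applied to a fact with a fresh predicate, this also gives satisfiability. Hence $\mathcal A$ is closed.

Now let $\mathcal T$ be $k$-local. As $\mathcal T\models\mathcal P_k$, it suffices to show that $\mathcal T\cup\mathcal A\models\alpha$ implies $\mathcal P_k\cup\mathcal A\models\alpha$. We may assume that $\mathcal P_k\cup\mathcal A$ is satisfiable. Let $\mathcal A'$ be the structure of all $\Sigma$-facts that it entails over the individuals of $\mathcal A$ and $\alpha$.

Any fact or contradiction that $\mathcal T$ derives within a substructure of $\mathcal A'$ with at most $k$ elements is derived by a rule of $\mathcal P_k$. These substructures are therefore closed, and so is $\mathcal A'$. If $\alpha$ is over $\Sigma$, it follows that $\alpha\in\mathcal A'$.

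Otherwise $\alpha\in\mathcal A$. Indeed, $\mathcal T\cup\mathcal A'$ is satisfiable and equality-free, so it has a model that keeps individuals distinct. In it, the predicates outside $\Sigma$ can be interpreted exactly as in $\mathcal A$. ∎

**Proof of Lemma 7.** On types, $R\sqsubseteq^*S$ implies ${\to_R}\subseteq{\to_S}$. If $R$ is transitive, then so is $\to_R$. To see this, let $t\Rightarrow_Rt'\Rightarrow_Rt''$. Condition (a) for $(t,t'')$ follows from (a) for $(t',t'')$ and (b) for $(t,t')$. Condition (b) composes, and (c) concerns $t$ alone. The same argument applies to $R^-$. This proves item 1.

In a model of $\mathcal T\cup\mathcal A$, the concepts of $\mathsf{cl}$ true at an element form a type, and $R$-edges respect $\to_R$. The realised types meet the requirement defining $\mathsf{Tp}$. Every model thus induces a colouring.

Conversely, let $h$ be a colouring. For each element $d$ and each $\exists R.C\in h(d)$ with $C\in\mathsf{sub}$, attach a fresh $R$-successor, coloured as the definition of $\mathsf{Tp}$ permits. Repeat this for the new elements indefinitely. Add $U(d)$ for every test $U\in h(d)$, and saturate. By the first paragraph, each resulting fact $R(d,d')$ satisfies $h(d)\to_Rh(d')$.

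We claim that each resulting fact $R(d,d)$ has $\exists R.\mathsf{Self}\in h(d)$. This is clear if it follows by role inclusions from a loop present before saturation. Otherwise take a shortest $S$-cycle at $d$ before saturation, for a transitive $S\sqsubseteq^*R$. If the cycle lies in $\mathcal A$, the definition of a colouring applies. If not, it goes along one attached edge and back, and (c) applies.

Structural induction now shows that each element $d$ satisfies exactly the concepts of $\mathsf{cl}$ in $h(d)$. We have thus built a model of $\mathcal T\cup\mathcal A$. A shortest $S$-path between distinct elements of $\mathcal A$ uses no attached edge, so the role facts between such elements are those of $\mathsf{sat}(\mathcal A)$. Items 2–4 follow. The same two constructions show that $\mathcal T$ is satisfiable iff $\mathsf{Tp}\neq\emptyset$. ∎

## B Proofs for Section 4.2

For an element $a$ of $\mathcal A$, let $\mathcal A^a$ be the following $\Sigma'$-structure on the remaining elements. It keeps the role facts between distinct elements, records labels by unary predicates, and contains $\mathit{Adj}_R(c)$ iff $R(a,c)\in\mathcal A$.

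Conversely, a loop-free $\Sigma'$-structure $\mathcal J$ and a label $L$ determine a structure $\mathcal J_L$ with one new element $a$, such that $(\mathcal J_L)^a=\mathcal J$ and $a$ has label $L$.

A $\Sigma'$-structure is *tame* if, for every transitive $S$, the role $R$ of each step of an $S$-cycle also satisfies $R\sqsubseteq^*S^-$. Anything that maps homomorphically to a tame structure is tame, and the same holds for loop-freeness.

**Claim B.1.**

1. *If $\mathcal A$ has a colouring $h$ with $h(a)=b$, then $\ell_{\mathcal A}(a)\subseteq b$ and $\mathcal A^a\to\mathcal B_b$.*
2. *The converse holds if $\mathcal A$ is saturated or $\mathcal A^a$ is tame.*

*Proof.* For item 1, map $c$ to $(h(c),\{R\mid R(a,c)\in\mathsf{sat}(\mathcal A)\})$. The conditions of Definition 8 hold because $h$ colours $\mathsf{sat}(\mathcal A)$.

For item 2, write the homomorphism as $c\mapsto(h(c),\mu(c))$ and put $h(a)=b$. Then $h$ respects all role facts and labels of $\mathcal A$, which suffices if $\mathcal A$ is saturated. In the tame case, it remains to show that $\exists S.\mathsf{Self}$ belongs to every colour on a simple $S$-cycle of length at least two, for $S$ transitive.

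If the cycle avoids $a$, this follows from tameness and (c). Otherwise let the cycle be $a,c_1,\dots,c_j,a$. Then $S\in\mu(c_1)$ and $S^-\in\mu(c_j)$. The edge condition propagates $S$ forwards and $S^-$ backwards, so each $\mu(c_i)$ contains both. Hence $\exists S.\mathsf{Self}\in b\cap h(c_i)$. ∎

**Claim B.2.** *For every finite $\Sigma'$-structure $\mathcal J$ and every $w\geq1$, there is a finite, tame, loop-free $\mathcal J^*\to\mathcal J$ such that $\mathcal J^*\to\mathcal B$ implies $\mathcal J\to\mathcal B$ whenever $\mathcal B$ has at most $w$ elements.*

*Proof.* Assign to each atomic role $R$ a comparison ${\bowtie_R}\in\{<,=,>\}$. The corresponding *layering* of $\mathcal J$ has the elements $(c,i)$, where $c$ is an element of $\mathcal J$ and $0\leq i\leq w^{|\mathrm{dom}(\mathcal J)|}$. Unary facts are inherited, and $R((c,i),(c',i'))$ holds iff $R(c,c')\in\mathcal J$ and $i\bowtie_Ri'$.

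The layering maps to $\mathcal J$ by projection. Any homomorphism from it to $\mathcal B$ induces the same map on two different layers, and this map is a homomorphism from $\mathcal J$ to $\mathcal B$.

First take the layering with all comparisons $<$, which is loop-free. Then, for each transitive atomic role $S$ in turn, take a further layering. Choose $<$ if $R\sqsubseteq^*S$ but $R\not\sqsubseteq^*S^-$, choose $>$ if $R\sqsubseteq^*S^-$ but $R\not\sqsubseteq^*S$, and choose $=$ otherwise.

Along an $S$-path the layer never decreases, and it increases at each step whose role is not a subrole of $S^-$. Such a step thus lies on no $S$-cycle. Reversing cycles gives the same for $S^-$. Later layerings preserve these properties. ∎

**Proof of Lemma 9.** By Lemma 3, some $\mathcal P_k$ is a strong rewriting. Let $\mathcal B_b$ be maximal in $\mathbf F_{L,U}$. Let $\mathcal K$ be a finite $\Sigma'$-structure such that every finite structure of treewidth at most $k$ that maps to $\mathcal K$ also maps to $\mathcal B_b$. We must show that $\mathcal K\to\mathcal B_b$.

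The disjoint union $\mathcal J$ of $\mathcal K$ and $\mathcal B_b$ has the same property, as one sees by treating connected components separately. Take $\mathcal J^*$ from Claim B.2, with $w$ bounding the sizes of all $\mathcal B_{b'}$. Let $\mathcal A=(\mathcal J^*)_L$, with new element $a$.

Suppose that $\mathcal T\cup\mathcal A\models U(a)$. Then $U(a)$ or $\bot$ has a derivation tree from $\mathcal P_k\cup\mathcal A$. Give each node of this tree its own copies of the at most $k$ individuals that it mentions, sharing with its parent only the copies occurring in the fact that it derives. Collect the facts at the leaves. Merge all copies of $a$ into one element $g$, adding $g$ if there are none. Call the result $\mathcal G$.

The derivation is valid over $\mathcal G$, so $\mathcal T\cup\mathcal G\models U(g)$. The derivation tree shows that $\mathcal G^g$ has treewidth at most $k$. Distinct elements in one fact are copies of distinct individuals, so $\mathcal G^g\to\mathcal A^a=\mathcal J^*\to\mathcal J$. Hence $\mathcal G^g$ is tame and maps to $\mathcal B_b$. Also $\ell_{\mathcal G}(g)\subseteq L\subseteq b$. Claim B.1 now gives a colouring of $\mathcal G$ that sends $g$ to $b$. As $U\notin b$, this contradicts Lemma 7.

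Therefore $\mathcal A$ has a colouring that sends $a$ to some $b'$ with $U\notin b'$. By Claim B.1, $\mathcal B_{b'}\in\mathbf F_{L,U}$ and $\mathcal J^*\to\mathcal B_{b'}$. It follows that $\mathcal J\to\mathcal B_{b'}$, and in particular $\mathcal B_b\to\mathcal B_{b'}$. Maximality gives $\mathcal K\to\mathcal B_{b'}\to\mathcal B_b$. ∎

**Proof of Lemma 11.** Let $\mathcal A$ be a $k$-counterexample. It is saturated since $k\geq3$. By Lemma 7, there are an element $a$ with label $L$ and a test $U\notin L$ such that every colouring has $U\in h(a)$. By Claim B.1, $\mathcal A^a$ maps to no member of $\mathbf F_{L,U}$.

For each maximal member, Theorem 1 gives a structure of treewidth at most two that maps to $\mathcal A^a$ but not to that member. Let $\mathcal J$ be the disjoint union of these structures. It is loop-free. It maps to no member of the family, since each member maps to a maximal one.

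Let $g$ be the new element of $\mathcal J_L$. By Claim B.1 and Lemma 7, $\mathcal T\cup\mathcal J_L\models U(g)$. There is also a homomorphism $\pi:\mathcal J_L\to\mathcal A$ with $\pi(g)=a$.

Extend the label of each element $c$ to $\ell_{\mathcal A}(\pi(c))$, saturate, and call the result $\mathcal G$. Since $\mathcal A$ is saturated, $\pi$ remains a homomorphism, and it now preserves labels exactly. Thus $U(g)$ is entailed but absent, so $\mathcal G$ is not closed. If $|F|\leq k$, then composing a witness for $\mathcal A[\pi(F)]$ with $\pi$ gives a witness for $\mathcal G[F]$. Hence $\mathcal G$ is a $k$-counterexample.

Finally, take a tree decomposition of $\mathcal J$ with degree at most three and bags of size at most three, and add $g$ to every bag. Condition (K1) holds. In the situation of (K2), the two elements share no bag. Their fact therefore comes from an $S$-path in $\mathcal J_L$ for some transitive $S\sqsubseteq^*R$. This path meets $\beta(y)$, which gives (K2). ∎

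## C Proofs for Section 4.3

**Proof of Lemma 12.** Let $\beta$ be the set of common elements, and let $S$ be transitive. Consider a shortest $S$-path from $a$ to $c$ in $\mathcal A_1\cup\mathcal A_2$. Both parts are saturated, so we may take every step to be an $S$-fact, and no two consecutive steps lie in the same part. All inner elements of the path are thus in $\beta$. A step between two of them would lie in both parts, so the path has at most two steps.

Consequently, each new fact $R(a,c)$ of the gluing comes from facts $S(a,d),S(d,c)\in\mathcal A_1\cup\mathcal A_2$, where $d\in\beta$ and $S\sqsubseteq^*R$ is transitive. If $a$ and $c$ lie in one part, then both facts lie in that part, and so does $R(a,c)$. This proves item 1. In particular, gluing changes no label, so item 2 follows from item 1 of Lemma 7.

A witness restricts to a witness for any substructure. This gives $[\![e]\!]\subseteq[\![\partial e]\!]$ and shows that $[\![ef]\!]$ is contained in the composition. Conversely, let witnesses $H_1$ for $e$ and $H_2$ for $f$ have the same restriction to the shared port. The unions of compatible pairs from $H_1\times H_2$ are colourings of $ef$. They restrict onto $H_1$ and onto $H_2$, so they form the required witness. ∎

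**Proof of Lemma 14.** Fix $k$ and consider $ue^{k+1}v$. By (P2) and induction from the right, each colouring restricts to a member of $Z$ on the right port of $u$. By (P3), the structure is not closed.

The interiors of the $k+1$ copies of $e$ are disjoint, so any set of at most $k$ elements avoids one of them. The set then lies in a substructure $ue^i(\partial e)e^{k-i}v$, which is closed by (P1) and Lemma 12. Substructures of closed structures are closed, so $ue^{k+1}v$ is a $k$-counterexample. As $k$ was arbitrary, Lemma 3 applies. ∎

## D Proofs for Section 4.4

Simon [1990] proved that, for every homomorphism from nonempty words to a semigroup with at most $q$ elements, each word has a factorisation tree of height at most $9q$ in which the children of any node with three or more children all have the same idempotent image. In particular, every word longer than $r^{9q}$ contains $r$ consecutive nonempty factors with the same idempotent image.

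**Proof of Lemma 16.** Among the non-closed substructures of the given counterexample that have a skeleton, choose one, $\mathcal A$, with a skeleton having as few nodes as possible. It has more than $k_0$ elements.

Choose $a$ and $U\notin\ell_{\mathcal A}(a)$ such that every colouring of $\mathcal A$ has $U\in h(a)$. Root the skeleton at a node whose bag contains $a$. Order each bag, so that it determines a port. By (1), some branch has at least $2q(r^{9q}+2)$ nodes. On it we can select $r^{9q}+2$ pairwise non-adjacent nodes with the same port $p$.

*Cutting the structure.* For selected nodes $x$ above $y$, define three substructures by the nodes whose bags induce them:

- $u_x$ uses the nodes that are not proper descendants of $x$;
- $v_x$ uses the subtree rooted at $x$;
- $e_{xy}$ uses the nodes of that subtree that are not proper descendants of $y$.

Regard these as segments with ports at $x$ and $y$. By (K1) and (K2), we have $\mathcal A=u_xv_x$, $u_y=u_xe_{xy}$, $v_x=e_{xy}v_y$, and $e_{xz}=e_{xy}e_{yz}$.

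Delete the nodes used by $e_{xy}$ other than $x$ and $y$, and make $y$ a child of $x$. If a remaining node lies between two others in the new tree, it did so in the old tree. We thus obtain a smaller skeleton for $u_x(\partial e_{xy})v_y$. By minimality, this structure is closed.

*Making the cuts uniform.* By Lemma 12, $\partial(ef)=\partial((\partial e)(\partial f))$. The isomorphism types of segments $p\to p$ with empty interior therefore form a semigroup under $(\sigma,\sigma')\mapsto\partial(\sigma\sigma')$, and $\partial$ is a homomorphism into it.

Apply Simon's theorem to the sequence of segments between consecutive selected nodes. It gives selected nodes $x_0,\dots,x_r$ and an idempotent $\sigma$ such that $\partial e_{ij}\cong\sigma$ for all $i<j$. Here and below, a subscript $i$ abbreviates $x_i$. The relation $[\![\sigma]\!]$ is transitive, since
$$[\![\sigma\sigma]\!]\subseteq[\![\partial(\sigma\sigma)]\!]=[\![\sigma]\!].$$

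*Finding the pump.* For $1\leq l\leq r$, choose a witness $H_l$ for $u_{l-1}(\partial e_{l-1,l})v_l$. This structure contains the bags of all $x_j$. Let $H_l(j)$ be the restriction of $H_l$ to the port at $x_j$. Let $Z_j$ be the set of restrictions to that port of the colourings of $v_j$. Each of these sets has at most $s$ possible values.

Since $r>s(s^3+1)$, there are $l<l'$ with $l'-l>s^3$ and $H_l(l)=H_{l'}(l')$. Call this common set $O$. A second application of the pigeonhole principle gives $l\leq i<j<l'$ such that
$$H_{l'}(i)=H_{l'}(j)=:X,\qquad H_l(i)=H_l(j)=:Y,\qquad Z_i=Z_j=:Z.$$
We show that $(u_i,e_{ij},v_j)$ is a pump.

Restricting $H_{l'}$ to $u_i$, $e_{ij}$, and $\partial e_{il'}$ gives
$$(*,X)\in[\![u_i]\!],\qquad(X,X)\in[\![e_{ij}]\!],\qquad(X,O)\in[\![\sigma]\!].$$
Restricting $H_l$ to $\partial e_{lj}$, $e_{ij}$, and $v_j$ gives
$$(O,Y)\in[\![\sigma]\!],\qquad(Y,Y)\in[\![e_{ij}]\!],\qquad(Y,*)\in[\![v_j]\!].$$
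By transitivity, $(X,Y)\in[\![\sigma]\!]=[\![\partial e_{ij}]\!]$. This proves (P1).

A colouring of $e_{ij}$ whose right restriction is in $Z_j$ extends to $e_{ij}v_j=v_i$. Its left restriction is thus in $Z_i$, which proves (P2). A colouring of $u_i$ whose restriction is in $Z_i$ extends to $\mathcal A$, and $a$ lies in $u_i$. This proves (P3).

*Narrowness.* Each of the three segments has a subtree of the skeleton as its own skeleton. It therefore suffices to show that any saturated $\mathcal G$ with a skeleton is narrow when framed by the union of two bags.

Root the skeleton at the first bag, and let $\gamma$ be the second. Let $\mathcal G_x$ be induced by the bags of the subtree at $x$. We show by induction that $\mathcal G_x$ is narrow with frame $\beta(x)\cup(\gamma\cap\mathrm{dom}(\mathcal G_x))$. This is immediate for leaves.

For each child $y$ of an inner node $x$, glue $\mathcal G_y$ to $\mathcal G[\beta(x)\cup\beta(y)]$, the latter framed by its whole domain. Then shrink the frame to $\beta(x)\cup(\gamma\cap\mathrm{dom}(\mathcal G_y))$. Finally, glue the results for the different children together. By (K1), the common elements are $\beta(y)$ in the first step and $\beta(x)$ in the last. By (K2), the outcome is $\mathcal G_x$. Every frame used lies within three bags and so has at most 12 elements. ∎

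**Proof of Lemma 17.** A *profile* of $(\mathcal A,F)$ is any tuple $(\mathcal A[F],X,Y,Z,Z')$ such that:

- $X$ and $Y$ are restrictions to $F$ of witnesses for $\mathcal A$;
- $Z$ is the restriction to $F$ of the set of all colourings;
- for some $a$ and some test $U\notin\ell_{\mathcal A}(a)$, $Z'$ is the restriction to $F$ of the set of colourings with $U\notin h(a)$.

Up to renaming of the frame, there are at most $2^{O(n)}\cdot2^{4|\mathsf{Tp}|^{12}}$ profiles. We compute those of narrow framed structures as a least fixpoint.

When the frame is the whole domain, the profiles can be enumerated directly. Shrinking the frame restricts each component. For a gluing, Lemma 12 gives the following rules.

- The first component is $\mathcal A_1[F_1]\oplus\mathcal A_2[F_2]$.
- $Z$ is the natural join of $Z_1$ and $Z_2$.
- $Z'$ is the join of some $Z'_1$ with $Z_2$, or of $Z_1$ with some $Z'_2$.
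- A set $X$ of maps on $F_1\cup F_2$ is the restriction of a witness iff $X|_{F_1}$ and $X|_{F_2}$ are restrictions of witnesses for $\mathcal A_1$ and $\mathcal A_2$. The same holds for $Y$.

Only the "if" direction of the last rule needs an argument. Given such witnesses $H_1$ and $H_2$, take all unions of compatible $h_1\in H_1$ and $h_2\in H_2$ whose restriction to the frame lies in $X$. Because the common elements lie in both frames, these unions restrict onto $H_1$, $H_2$, and $X$. They form the required witness.

The profiles of a result are thus exactly those derived from profiles of its arguments. Conversely, every derived profile is realised, since elements outside the frames can be renamed apart. The fixpoint can be computed in time polynomial in the above bound on the number of profiles.

To detect a pump, enumerate a port $p$ and three computed profiles, one each for $u$, $e$, and $v$. Identify the frames for $u$ and $v$ with $p$, and choose two embeddings of $p$ that cover the frame for $e$. The first component for $e$ is then $\partial e$, from which $[\![\partial e]\!]$ can be computed.

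Condition (P1) is checked on the witness components, using both of them for $e$. Condition (P2) is checked on the $Z$-components for $e$ and $v$. Condition (P3) says that the $Z'$-component for $u$ is disjoint from the $Z$-component for $v$. The whole search takes doubly exponential time. ∎

## E Proofs for Section 5

**Proof of Lemma 20.** Alternating exponential space equals 2ExpTime [Chandra et al., 1981]. Consider an alternating machine for a 2ExpTime-hard problem that uses $N=2^m$ tape cells, where $m$ is polynomial in the input length and the first and last cells hold end markers. We assume that each non-halting configuration has two moves, numbered 0 and 1. We also let the machine idle in an existential state for any finite time before it accepts. It then has infinitely many finite accepting computation trees if it accepts the input, and none otherwise.

A run lists each configuration as a path of $N$ nodes. A tile records the state of the configuration, the move that produced it, and a window of three cell contents. The content of the scanned cell includes the state, which must agree with the recorded one. Windows show a border symbol beyond the ends of the tape, and the end tiles are those with a border on the right.

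Within a configuration, $\mathsf{Suc}_0$ makes consecutive windows overlap and copies the state and the move. Polynomially many separate tiles, beginning with $\theta_0$, spell out the initial configuration. An end tile continues according to its state:

- a universal state has $\mathsf{dir}=\{0,1\}$, and the $d$-child starts a configuration with move $d$;
- an existential state has $\mathsf{dir}=\{0\}$, and the child starts a configuration with either move;
- an accepting state has $\mathsf{dir}=\emptyset$;
- a rejecting state has $\mathsf{dir}=\{0\}$ and no permitted successor.

The relation $\mathsf{Err}$ holds if the middle cell of the second tile is not what its move produces from the window of the first. Correct runs then correspond bijectively to finite accepting computation trees. Since 2ExpTime is closed under complement, the first claim follows.

For the second claim, let $m=n+1$. Use a fixed machine, without idling, that counts through all $(N-2)$-bit numbers and then accepts. Make all its non-halting states universal, with two identical moves. Its only computation tree has at least $2^{2^{N-2}}\geq2^{2^{2^n}}$ nodes. ∎

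**Proof of Lemma 21.** We use roles $E_0,E_1$ and atomic concepts $D$, $W$, all tiles, and $B_l^0,B_l^1$ for $l<m$.

A *cell* is an element that has a tile and, for each $l$, one of $B_l^0,B_l^1$. These bits give its *position*, which we read modulo $N$. We write $x\to_dy$ if $x$ and $y$ are cells and $E_d(x,y)$ holds, and $x\to y$ if this holds for some $d$. A cell is *initial* if it can be reached from a cell with tile $\theta_0$ in fewer than $N$ steps.

For a set $X$ of cells, $\mathsf{Win}(X)$ is the least superset of $X$ that contains a cell with tile $\theta$ whenever it contains a $\to_d$-successor of that cell for each $d\in\mathsf{dir}(\theta)$. Membership is shown by a finite *winning tree*, whose leaves are in $X$ or have $\mathsf{dir}=\emptyset$. Let $W_j$ be the set of cells of position $j$ in $W$.

Consider the following conditions on a structure or interpretation.

- (C0) No element has two tiles, or both $B_l^0$ and $B_l^1$. A cell has an end tile iff its position is $N-1$, and it has position 0 if its tile is $\theta_0$. If $x\to_dy$, then the position increases by one and the tiles are related by $\mathsf{Suc}_d$.
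- (C1) If $y$ is reachable from $x$ in exactly $N$ steps, then $D(x)$ holds iff $D(y)$ does. Both hold if the tiles of $x$ and $y$ are related by $\mathsf{Err}$.
- (C2) Each cell in $W$ is in $D$.
- (C3) Each cell of position $j$ in $D\cap\mathsf{Win}(W_j)$ is in $W$.
- (C4) If $x\to y$ and $x$ is initial with position other than $N-1$, then $W(x)$ implies $D(y)$, and $W(y)$ implies $D(x)$.

A structure is *$i$-good* if it satisfies (C0)–(C4), all cells of position other than $i$ are in $D$, and all cells of position outside $\{i-1,i,i+1\}$ are in $W$.

*The TBox.* We need auxiliary concepts whose truth values cannot be fixed by an ABox. For this we use a variant of the hiding technique of Lutz and Wolter [2017]. A *marker* $M$ abbreviates the concept $\forall Q_M.\exists Q.\top$, where $Q$ and the $Q_M$ are fresh roles.

There are $m$ markers encoding an *index*, a marker $F_c$ for each $c\in\Theta\times\{0,1\}$, markers $V_{-1},V_0,V_1$, and a marker $I$. The *offset* of a cell is its position minus its index, modulo $N$. Its *value* is the pair of its tile and the truth value of $D$. The TBox $\mathcal T_{\mathcal S}$ states the following.

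1. Conditions (C0) and (C2) hold, and $x\to y$ implies that $x$ and $y$ have the same index.
2. Cells of nonzero offset are in $D$. Cells of offset outside $\{-1,0,1\}$ are in $W$.
3. Let $x\to y$. Then $F_c(y)$ holds if $x$ has offset 0 and value $c$, or if $x$ has nonzero offset and satisfies $F_c$.
4. If a cell of offset 0 satisfies $F_c$, then $c$ and the value of that cell are related as (C1) requires of the values of $x$ and $y$.
5. For $\delta\in\{-1,0,1\}$, the marker $V_\delta$ contains the cells of offset $\delta$ in $W$ and is closed under the rule defining $\mathsf{Win}$. Each cell of offset $\delta$ in $D\cap V_\delta$ is in $W$.
6. Cells with tile $\theta_0$ satisfy $I$. If $x\to y$, $I(x)$ holds, and $x$ has position other than $N-1$, then $I(y)$ and both implications of (C4) hold.

Being a cell, having offset $-1$, $0$, or $1$, and each bit of the next position are expressed by Boolean concepts of polynomial size. Statements about $x\to_dy$ take the form
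$$\mathit{Cell}\sqcap C\sqsubseteq\forall E_d.(\neg\mathit{Cell}\sqcup C').$$
The closure rule in item 5 has, for each tile $\theta$, the conclusion $V_\delta$ and the premises $\mathit{Cell}$, $\theta$, and $\exists E_d.(\mathit{Cell}\sqcap V_\delta)$ for $d\in\mathsf{dir}(\theta)$. Thus $\mathcal T_{\mathcal S}$ is an $\mathcal{ALC}$-TBox computable in polynomial time. Apart from the disjointness axioms, every axiom has $\mathit{Cell}$ as a conjunct on its left.

**Claim E.1.** *Each model of $\mathcal T_{\mathcal S}$ satisfies (C0)–(C4), and in it $x\to y$ implies $D(x)$ or $D(y)$. Each $i$-good structure is a substructure of a model.*

*Proof.* The index is constant along paths of cells. In (C1), the two cells therefore have the same offset. Item 2 applies if it is nonzero, and items 3 and 4 apply if it is zero. Condition (C3) follows from item 2 or, by induction on the winning tree, from item 5. Item 6 gives (C4). Adjacent cells have different offsets, so one of them is in $D$.

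Given an $i$-good structure, add one element $f$ with empty label and no outgoing edges. Add a $Q$-edge from every old element to $f$. A marker $M$ now holds at every old element, and it can be made false at any chosen ones by adding $Q_M$-edges to $f$. We can thus assign markers freely without adding facts on the old elements.

Use index $i$ everywhere. Let $F_c$ be the least set satisfying item 3, let $V_\delta=\mathsf{Win}(W_{i+\delta})$, and let $I$ be the set of initial cells. A cell of offset 0 then satisfies $F_c$ only if it is reachable in exactly $N$ steps from a cell of value $c$. All axioms now follow from $i$-goodness. ∎

**Claim E.2.** *If a structure $\mathcal A$ satisfies (C0)–(C4) and all its initial cells in $\mathsf{Win}(\emptyset)$ are in $W$, then it is closed.*

*Proof.* For each $i$, extend $\mathcal A$ to $\mathcal A_i$ as follows.

- Add $D$ to all cells of position other than $i$.
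- Add $W$ to all cells of position outside $\{i-1,i,i+1\}$.
- For $j=i\pm1$, add $W$ to the cells of position $j$ in $\mathsf{Win}(W_j)$.

The last step leaves $\mathsf{Win}(W_j)$ unchanged, and nothing changes at position $i$. So $\mathcal A_i$ satisfies (C0)–(C3).

For (C4), only conclusions at position $i$ need checking. It suffices to show that an initial cell $z$ of position $j=i\pm1$ in $\mathsf{Win}(W_j)$ is already in $W$ in $\mathcal A$. If $z\in\mathsf{Win}(\emptyset)$, this is assumed. Otherwise its winning tree has a leaf in $W_j$, at a depth divisible by $N$. That leaf is in $D$ by (C2). Hence $z$ is in $D$ by (C1), and in $W$ by (C3).

Thus $\mathcal A_i$ is $i$-good, and by Claim E.1 it is a substructure of a model. Every fact missing from $\mathcal A$ is missing from some $\mathcal A_i$. Hence $\mathcal A$ is closed. ∎

The *stem* of a run is the path formed by its $N$ nodes of depth less than $N$. An *image* of a run is given by a map from its nodes to cells that preserves tiles and sends $d$-child edges to $\to_d$.

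**Claim E.3.** *Assume (C0)–(C4). If one stem cell of an image of a run is in $D$, then all its stem cells are in $W$. In a model of $\mathcal T_{\mathcal S}$, the stem cells of every image of a run are in $W$.*

*Proof.* Stem cells are initial and belong to $\mathsf{Win}(\emptyset)$. So (C3) turns $D$ into $W$, and (C4) passes $D$ to the neighbouring stem cells. In a model, one of the first two stem cells is in $D$ by Claim E.1. ∎

*Property 1.* View a correct run as a structure with its tiles, positions, and edges, and with no other facts. It is not closed, since by Claim E.3 it entails $W$ at the root.

Each proper substructure satisfies (C0)–(C4). It has no initial cell in $\mathsf{Win}(\emptyset)$: such a cell would be a stem node with all its ancestors and descendants present, and these make up the whole run. By Claim E.2, each proper substructure is closed. A correct run with more than $k$ nodes is therefore a $k$-counterexample.

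*Property 2.* Choose $k\geq2^{N+1}$ that bounds the sizes of all correct runs. Let $\mathcal A$ be a structure whose substructures with at most $k$ elements are closed. Then $\mathcal A$ satisfies every datalog rule with at most $k$ variables that $\mathcal T_{\mathcal S}$ entails.

By Claim E.1, conditions (C0), (C1), (C2), and (C4) are expressed by such rules, with bodies that spell out the relevant tiles, positions, and edges. So are the instances of (C3) whose winning tree has depth at most $N$.

The remaining instances of (C3) follow by induction on the depth of the tree. Suppose that its root has position $j$ and is in $D$. Its nodes at depth $N$ have position $j$ and are in $D$ by (C1). They are then in $W$ by the induction hypothesis, so the tree can be cut off at depth $N$.

Now let $z$ be an initial cell in $\mathsf{Win}(\emptyset)$. A path of fewer than $N$ steps from a $\theta_0$-cell to $z$, followed by a winning tree for $z$, is an image of a run with $z$ on its stem. There are two cases.

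- If the run is incorrect, then (C1) gives $D$ at the error and carries it up to the stem. Claim E.3 gives $W(z)$.
- If the run is correct, then its image has at most $k$ elements. By Claim E.3, the substructure on these elements entails $W(z)$ together with $\mathcal T_{\mathcal S}$. This substructure is closed, so $W(z)\in\mathcal A$.

By Claim E.2, $\mathcal A$ is closed. Hence $\mathcal T_{\mathcal S}$ is $k$-local. ∎
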